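\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\F}{\mathbf F}
\newcommand{\A}{\mathbf A}
\newcommand{\Q}{\mathbf Q}
\newcommand{\g}{\mathbf g}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\diag}{diag}

\title{Lower Bounds for the Lossless Compression of\\ Generic Deep ReLU Neural Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many neurons are needed to reproduce the output of a deep ReLU network exactly. The new network may have any depth, any skip connections, and piecewise smooth activation functions from a countable list that is fixed in advance. For almost all parameters of a one-dimensional network with $2k-1$ or $2k$ hidden layers, we show that an output with $N$ breakpoints requires at least $\frac k4(N^{1/(2k)}-6)$ neurons. A corresponding bound holds in every input dimension. In particular, almost every one-dimensional network with $L-1\ge2$ hidden layers of width $n$ and the maximal number of breakpoints requires $(L-2)(n-7)/10$ neurons, whereas counting parameters only gives the order $n\sqrt L$. For Gaussian random networks of fixed depth with sufficiently large width and input dimension, $(1-\varepsilon)(L-2)n$ neurons are required with probability at least $1-\varepsilon$, compared with the $(L-1)n$ neurons of the given network. For activation functions such as ReLU, sigmoid and $\tanh$, the bounds also hold for pointwise limits of networks.
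\end{abstract}

\section{Introduction}

This paper is concerned with the number of neurons that are really needed to compute the output of a deep ReLU neural network (ReLU DNN). We consider $n_0=d$ inputs, $n_L=1$ output and $L-1\ge1$ hidden layers of widths $n_1,\dots,n_{L-1}$. For $\x\in\R^d$ let
\begin{equation}\label{DNN}
\begin{aligned}
\F_1(\x)&=\A^{(1)}\x+\mathbf b^{(1)},\\
\F_\ell(\x)&=\A^{(\ell)}\sigma(\F_{\ell-1}(\x))+\mathbf C^{(\ell)}\x+\mathbf b^{(\ell)},\qquad \ell=2,\dots,L,
\end{aligned}
\end{equation}
with $\A^{(\ell)}=(a^{(\ell)}_{j,i})\in\R^{n_\ell\times n_{\ell-1}}$, $\mathbf C^{(\ell)}\in\R^{n_\ell\times d}$ and $\mathbf b^{(\ell)}\in\R^{n_\ell}$. The function $\sigma(t)=\max\{t,0\}$ acts componentwise. We collect the parameters in a vector $\theta\in\R^P$ and write $f_\theta:=\F_L$. The terms $\mathbf C^{(\ell)}\x$ form the \emph{source channel} of \cite{Daub,PRK}, and omitting them gives the \emph{conventional model}. Unless stated otherwise, our results hold for each of the two models, and ``almost all'' refers to the Lebesgue measure on its parameter space.

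For $d=1$, the output is a continuous piecewise linear (CPL) spline with at most $\prod_{\ell=1}^{L-1}(n_\ell+1)-1$ breakpoints, see \cite{Serra,PRK}. Plonka, Riebe and Kolomoitsev \cite{PRK} proved that for two hidden layers with source channel and $n_2\ge2$ all these breakpoints can be prescribed. By prescribing breakpoints, they also showed for up to three hidden layers, under mild conditions on the widths, that positive scaling is the only redundancy of the parameters. Related results on the identifiability of multivariate ReLU networks are given in \cite{PL,RK,GM}, and for $\tanh$ networks in \cite{Feff}. Such results compare a network with networks that have the same architecture or satisfy nondegeneracy conditions themselves.

Independent parameters do not rule out redundant neurons. On a bounded interval, every one-dimensional shallow network with $n$ neurons equals a network with two hidden layers and only $\mathcal O(\sqrt n)$ neurons, see \cite[Theorem 3.1]{Daub}. It is natural to ask whether a change of the architecture, or of the activation function, permits similar savings for deep networks. This is the question of how far lossless compression, as studied algorithmically in \cite{SKR}, can go.

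The two standard counting arguments leave a large gap. With skip connections, $m$ ReLU neurons carry about $m^2/2$ weights and have up to $2^m$ activation patterns. For fixed $d$ and $L-1\ge2$ hidden layers of width $n$, counting parameters therefore gives a lower bound of order $n\sqrt L$, and counting linear regions gives the order $L\log n$. For $L=n^2$, both are $\mathcal O(n^2\log n)$, while the network has about $n^3$ neurons. The much stronger bounds in \cite{Tel,Arora,Safran} restrict the depth of the competing network.

We close this gap. Let $m(f)$ be the least number of neurons in a feedforward network that computes $f$, where we allow arbitrary depth, connections and real weights, and activation functions from a very large class that is fixed beforehand. Let $N(f)$ be the number of breakpoints of $f$ for $d=1$, and the number of its different affine pieces for $d\ge2$. We show for all widths and almost all $\theta$ that
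\begin{equation}\label{main1}
m(f_\theta)\ge \frac q4\Big(N(f_\theta)^{1/(2q)}-6\Big),\qquad q=d\lfloor L/2\rfloor .
\end{equation}
Up to the constants, this is the bound that region counting gives for competitors with $2\lfloor L/2\rfloor$ hidden layers. For generic parameters it thus holds against competitors of every depth. For $d=1$, $L\ge3$ and large equal widths $n$, we find that $m(f_\theta)$ has the order $nL$ for almost all networks with the maximal number of breakpoints.

For many inputs we obtain a sharper result, which concerns typical networks. If the conventional model has the usual Gaussian parameters, and if $d$ and $n$ are sufficiently large in terms of $L\ge3$ and $\varepsilon>0$, then
\begin{equation}\label{main2}
(1-\varepsilon)(L-2)\,n\le m(f_\theta)\le (L-1)\,n
\end{equation}
with probability at least $1-\varepsilon$. Asymptotically, at most the neurons of one hidden layer can be saved. To our knowledge, no lower bound of order $nL$ was known for competitors of unrestricted depth and connectivity, even if they use only the ReLU. Our results concern exact representations and limits, and we do not prove a rate for the approximation error.

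The proofs start from the observation in \cite{PRK} that one weight matrix controls the breakpoints of two consecutive layers independently. In a deep network there are too many breakpoints for this to remain true. We show that independence is largely restored if the derivatives of $f_\theta$ with respect to the parameters are replaced by \emph{products} of $q$ such derivatives. On the other hand, the gradient of any network with respect to its weights is part of a matrix of rank one, and this limits the dimension spanned by the products. Measuring complexity by the span of products is an idea of Shoup and Smolensky \cite{SS}, and Raz \cite{Raz} studied sets that are not contained in images of low-degree maps for the same purpose. The square root bound from counting parameters is analogous to that of Paterson and Stockmeyer \cite{PS}. Products of activation indicators along paths have been used for identifiability in \cite{SG}.

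In Section \ref{sec:free} we define the competing networks and prove the dimension bound. Section \ref{sec:break} contains the proof of (\ref{main1}), see Theorem \ref{theoA} and Corollary \ref{cormax}. In Section \ref{sec:random} we prove (\ref{main2}), see Theorem \ref{theoB}. Section \ref{sec:robust} extends the bounds to limits of networks, and shows that against ReLU competitors polynomially many random bits per parameter suffice for (\ref{main1}).

\section{Networks with arbitrary connections}\label{sec:free}

We fix a nonempty open set $\Omega\subseteq\R^d$ and a countable set $\cD\subset C^\infty(\R)$ that contains the zero function and the identity. A function $\rho:\R\to\R$ is \emph{admissible} if for every $t$ there is a $\varphi\in\cD$ with $\rho(t)=\varphi(t)$. The ReLU is always admissible. For a suitable $\cD$, the Heaviside, floor, sigmoid, GELU and sine functions are admissible at the same time.

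A \emph{free network} with $m$ neurons is given by admissible functions $\rho_1,\dots,\rho_m$ and real weights $w=(w_{j,i})$. Starting from $y_0=1$ and $y_{-i}=x_i$, $i=1,\dots,d$, it computes
\begin{equation}\label{free}
y_j=\rho_j\Big(\sum_{i=-d}^{j-1}w_{j,i}\,y_i\Big),\quad j=1,\dots,m,\qquad g(\x)=\sum_{i=-d}^{m}w_{m+1,i}\,y_i .
\end{equation}
We denote by $m(f)$ the least $m$ for which a free network satisfies $g=f$ on $\Omega$. Clearly, $m(f_\theta)\le n_1+\dots+n_{L-1}$. The exceptional null sets below may depend on $\cD$. This cannot be avoided, since for $d=1$ one could otherwise use $f_\theta$ itself as an activation function.

\subsection{Products of derivatives}

For $q\ge1$ we put
\begin{equation}\label{Bq}
B_q(m):=\binom{m+d+q}{q}\binom{m+q}{q}\le\frac1{(q!)^2}\Big(m+\frac{d+q+1}2\Big)^{2q},
\end{equation}
where the estimate is the inequality between the geometric and the arithmetic mean.

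\begin{lemma}\label{lemdim}
Let $\Phi:\R^P\to\R^M$ be a polynomial map and $\x_1,\dots,\x_M\in\R^d$. Then almost all $\theta$ have the following property. If a free network with $m$ neurons satisfies $g(\x_\mu)=\Phi_\mu(\theta)$ for $\mu=1,\dots,M$, then for every $q\ge1$ the componentwise products of $q$ columns of the Jacobian $\Phi'(\theta)$, with repetitions allowed, span a space of dimension at most $B_q(m)$.
\end{lemma}

\begin{proof}
1. Take such a network, with weight vector $w\in\R^p$. For each $\mu$, replace $\rho_j$ by a function in $\cD$ that agrees with $\rho_j$ at the argument which it receives for the input $\x_\mu$. The output of the modified network at $\x_\mu$ is a smooth function $\Psi_\mu$ of the weights, and $\Psi(w)=\Phi(\theta)$. Only countably many maps $\Psi$ arise in this way, so it suffices to find a null set for each of them.

2. We claim that for almost all $\theta$ and all $w$ with $\Psi(w)=\Phi(\theta)$ there is a matrix $\mathbf T$ with
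\begin{equation}\label{chain}
\Phi'(\theta)=\Psi'(w)\,\mathbf T .
\end{equation}
Let $H(\theta,w):=\Phi(\theta)-\Psi(w)$. For $I\subseteq\{1,\dots,M\}$, let $Z_I$ be the set of points where the components $H_\mu$, $\mu\in I$, vanish and have linearly independent gradients. This is a smooth manifold. By Sard's theorem, almost every $\theta$ is a regular value of all projections $Z_I\to\R^P$. If $H(\theta,w)=0$ for such a $\theta$, choose $I$ to index a basis of the row space of $H'(\theta,w)$. Then $(\theta,w)\in Z_I$, and the tangent space at this point is $\ker H'(\theta,w)$. It projects onto $\R^P$, and (\ref{chain}) follows.

3. Let $\delta_j(\mu)$ be the derivative of the output of the modified network with respect to the argument of neuron $j$, and let $\delta_{m+1}(\mu):=1$. The chain rule gives
\begin{equation}\label{backprop}
\frac{\partial\Psi_\mu}{\partial w_{j,i}}=\delta_j(\mu)\,y_i(\mu).
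\end{equation}
Hence every column of $\Psi'(w)\mathbf T$ is obtained by evaluating one bilinear form at the $M$ points $(\delta(\mu),y(\mu))\in\R^{m+1}\times\R^{m+d+1}$. A product of $q$ columns is obtained in the same way from a form of bidegree $(q,q)$. The space of these forms has dimension $B_q(m)$.
\end{proof}

For $q=1$, the lemma amounts to counting parameters. The following application shows the gain from larger $q$: generic splines in different variables cannot share their neurons, up to a constant factor.

\begin{corollary}\label{coradd}
Let $\Omega=(0,1)^d$ and $0<\xi_1<\dots<\xi_N<1$. For almost all CPL splines $u_1,\dots,u_d$ with these knots, the function $f(\x)=u_1(x_1)+\dots+u_d(x_d)$ satisfies
\[
d\,(\sqrt N/e-2)\le m(f)\le C\,d\sqrt N
\]
with an absolute constant $C$.
\end{corollary}

\begin{proof}
The upper bound follows from \cite[Theorem 3.1]{Daub}, as quoted in the introduction. For the lower bound, we parametrize the splines by their values at $0,\xi_1,\dots,\xi_N,1$ and evaluate $f$ at the $N^d$ points $(\xi_{j_1},\dots,\xi_{j_d})$. The derivative with respect to $u_i(\xi_j)$ is $1$ for $j_i=j$ and $0$ otherwise. Thus every unit vector of $\R^{N^d}$ is a product of $d$ columns of the Jacobian, and $N^d\le B_d(m(f))\le\big(e\,(m(f)+2d)/d\big)^{2d}$.
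\end{proof}

\subsection{Networks with fixed activation patterns}

A \emph{mask} is a tuple $s=(s^{(1)},\dots,s^{(L-1)})$ with $s^{(\ell)}\in\{0,1\}^{n_\ell}$. If we replace $\sigma$ in layer $\ell$ of (\ref{DNN}) by multiplication with $\diag(s^{(\ell)})$, we obtain maps $\F^s_\ell$ and an output $f^s(\theta,\x)$. They are polynomial in $\theta$ and affine in $\x$. For a neuron $v=(\ell,j)$, we write $F_v$, $F^s_v$, $b_v$ and $s_v$ for the corresponding components.

The mask of a point $\x$ has $s_v=1$ exactly if $F_v(\x)>0$. We call $\x$ \emph{regular} if $F_v(\x)\ne0$ for all hidden neurons. A mask $s$ \emph{occurs} for $\theta$ if $f_\theta=f^s(\theta,\cdot)$ on a nonempty open set $\Omega_s\subseteq\Omega$. In particular, the masks of regular points in $\Omega$ occur.

For a set $\cP$ of masks, we regard the derivatives $\partial f^s(\theta,\x)/\partial\theta_i$ as functions of $(s,\x)\in\cP\times\R^d$. Let $h_q(\cP,\theta)$ be the dimension spanned by all products of $q$ of these functions, and let
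\[
h_q(\cP):=\max_{\theta\in\R^P}h_q(\cP,\theta).
\]
The maximum includes parameters for which the masks in $\cP$ do not occur. This will allow us to estimate it by very simple choices of $\theta$.

\begin{lemma}\label{lemmask}
For almost all $\theta$, we have $h_q(\cP)\le B_q(m(f_\theta))$ for all $q\ge1$ and all sets $\cP$ of masks that occur for $\theta$.
\end{lemma}

\begin{proof}
The number $h_q(\cP,\theta)$ is the rank of a matrix whose entries are polynomials in $\theta$. Outside a null set it therefore equals $h_q(\cP)$ for all $\cP$ and $q$. For every finite list of masks $s_\mu$ and rational points $\x_\mu$, we also discard the null set of Lemma \ref{lemdim} for $\Phi_\mu(\theta)=f^{s_\mu}(\theta,\x_\mu)$.

Now let the masks in $\cP$ occur for one of the remaining $\theta$. A polynomial that vanishes at all rational points of $\Omega_s$ is zero. Hence there are finitely many pairs $(s_\mu,\x_\mu)$, with $s_\mu\in\cP$ and rational $\x_\mu\in\Omega_{s_\mu}$, such that evaluation at these pairs is injective on the span of the products. Since $f_\theta(\x_\mu)=\Phi_\mu(\theta)$, Lemma \ref{lemdim} gives the assertion.
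\end{proof}

\section{ReLU NN with many breakpoints}\label{sec:break}

For $d=1$, let $N(f)$ be the number of points in $\Omega$ where the slope of $f$ changes. For $d\ge2$, let $N(f)$ be the number of affine functions that coincide with $f$ on some nonempty open subset of $\Omega$. Our goal is

\begin{theorem}\label{theoA}
Let $d\ge1$, $L\ge2$ and $q=d\lfloor L/2\rfloor$, and let the widths be arbitrary. Then almost all $\theta$ satisfy
\[
m(f_\theta)\ge\frac q4\Big(N(f_\theta)^{1/(2q)}-6\Big).
\]
\end{theorem}

\noindent\textbf{Assumption:} Throughout this section we suppose that
\begin{equation}\label{nonzero}
F^s_v(\mathbf 0)\ne0\qquad\text{for all masks $s$ and all hidden neurons $v$.}
\end{equation}
This holds for almost all $\theta$, since $F^s_v(\mathbf 0)-b_v$ does not depend on $b_v$. It implies that all points outside finitely many hyperplanes are regular.

\subsection{Breakpoints and activation patterns}

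A layer without active neurons hides all preceding layers. For the mask $s$ of a regular point $\x\in\Omega$, let $\lambda$ be the largest $\ell$ with $s^{(\ell)}=\mathbf 0$, or $\lambda=0$ if there is none. Replacing $s^{(1)},\dots,s^{(\lambda)}$ by zero vectors gives the \emph{reduced mask} of $\x$, which has the \emph{index} $\lambda$. For the reduced mask $s$ we still have $\F_\ell=\F^s_\ell$ near $\x$ for all $\ell>\lambda$. In particular, reduced masks occur. Let $R$ be their number.

\begin{lemma}\label{lemR}
We have $N(f_\theta)\le2R$.
\end{lemma}

\begin{proof}
Every affine piece equals $f^s(\theta,\cdot)$ for a reduced mask $s$, which settles the case $d\ge2$. Let $d=1$. For a reduced mask $s$ of index $\lambda$, let $J_s$ be the open interval defined by the inequalities $(2s_v-1)F^s_v(t)>0$ for all hidden neurons $v$ in the layers $\ell>\lambda$.

The reduced masks on the two sides of a breakpoint $\xi$ are different. Call them $s$ and $s'$, with indices $\lambda\le\lambda'$. Then $\xi$ lies in the closure of $J_s$. Suppose that $\xi\in J_s$. By continuity, $F_v(\xi)=F^s_v(\xi)\ne0$ in all hidden layers $\ell>\lambda$, so these neurons have the same signs on both sides of $\xi$. This gives $\lambda'=\lambda$ and $s'=s$, a contradiction. Thus every breakpoint is an endpoint of one of the $R$ intervals $J_s$.
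\end{proof}

The next lemma is well known, see \cite{VG,Smo}. We include its short proof.

\begin{lemma}\label{lemVG}
Let $u_1,\dots,u_n$ be affine functions on $\R^d$, and let $S\subseteq\{0,1\}^n$ be the set of their sign vectors $(\chi_{(0,\infty)}(u_j(\x)))_{j=1}^n$, $\x\in\R^d$. Then every real function on $S$ is a multilinear polynomial of degree at most $d$. In particular, $|S|\le\binom{n+d}{d}$.
\end{lemma}

\begin{proof}
Let $I$ be a set of $d+1$ indices. Some nontrivial combination $\sum_{j\in I}\alpha_ju_j$ is a constant $c$. After a change of sign, either $c<0$, or $c=0$ and some $\alpha_j$ is positive. In both cases there is no point at which $u_j>0$ for exactly those $j\in I$ with $\alpha_j>0$. Hence
\[
\prod_{j\in I,\ \alpha_j>0}s_j\prod_{j\in I,\ \alpha_j\le0}(s_j-1)=0\qquad\text{for all }s\in S.
\]
On $S$, this expresses $\prod_{j\in I}s_j$ by monomials of lower degree. Every function on $\{0,1\}^n$ is a multilinear polynomial, and we reduce it repeatedly.
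\end{proof}

\subsection{Lower bounds for the number of neurons}

We now prove a slightly more general form of Theorem \ref{theoA}, in which the last layers need not be used.

\begin{theorem}\label{theoA1}
For almost all $\theta$ and all integers $1\le k\le L/2$, we have with $q=dk$ and $m=m(f_\theta)$ that
\begin{equation}\label{general}
N(f_\theta)\prod_{\ell=2k+1}^{L-1}\binom{n_\ell+d}{d}^{-1}\le 2^{k+1}L\,B_q(m)\le\frac{L}{\pi q}\Big(\sqrt2\,e\,\Big(\frac mq+\frac32\Big)\Big)^{2q}.
\end{equation}
\end{theorem}

\begin{proof}
1. We set $s^{(L)}:=(1)$ for all masks, and write $|s^{(\ell)}|$ for the number of ones in $s^{(\ell)}$. Choose $\lambda\in\{0,\dots,L-1\}$ such that at least $R/L$ reduced masks have the index $\lambda$. For these masks and $\lambda<\ell<L$, the vector $s^{(\ell)}$ is nonzero. It is a sign vector of the affine map $\F^s_\ell$, and this map depends on $s$ only through $s^{(1)},\dots,s^{(\ell-1)}$.

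Let $\cP$ contain one such mask for each initial part $(s^{(1)},\dots,s^{(2k)})$ that appears. By Lemmas \ref{lemR} and \ref{lemVG}, the left-hand side of (\ref{general}) is at most $2L|\cP|$.

2. We claim that all functions on $\cP$ are spanned by the monomials
\begin{equation}\label{mono}
\prod_{\lambda<\ell\le2k}\ \prod_{j\in I_\ell}s^{(\ell)}_j,\qquad I_\ell\subseteq\{1,\dots,n_\ell\},\quad|I_\ell|\le d .
\end{equation}
Fix $s\in\cP$. For each hidden layer with $\lambda<\ell\le2k$, Lemma \ref{lemVG} gives a polynomial of degree at most $d$ that equals $1$ at $s^{(\ell)}$ and $0$ at all other sign vectors of $\F^s_\ell$. The product of these polynomials equals $1$ at $s$. At any other mask in $\cP$, the factor of the first layer in which it differs from $s$ vanishes. This proves the claim.

Let $E$ be the set of even $\ell$ with $\lambda<\ell\le2k$. For $E'\subseteq E$, let $V_{E'}$ be the space of functions on $\cP$ spanned by the monomials (\ref{mono}) with $\{\ell\in E:I_\ell=\emptyset\}=E'$. Multiplication by the positive function $\prod_{\ell\in E'}|s^{(\ell)}|$ maps $V_{E'}$ injectively into $V_\emptyset$. Therefore $|\cP|\le2^k\dim V_\emptyset$.

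3. We show that $h_q(\cP)\ge\dim V_\emptyset$. Consider the parameters for which all entries of the matrices $\A^{(\ell)}$ equal $\epsilon>0$, all biases equal $1$, and $\mathbf C^{(\ell)}=\mathbf 0$. For $\ell\in E$, the function $\beta_\ell(s):=\prod_{\ell<\ell'<L}|s^{(\ell')}|$ is positive on $\cP$. At $\x=\mathbf 0$ the chain rule gives, as $\epsilon\to0$,
\[
\epsilon^{\ell-L}\frac{\partial f^s}{\partial b^{(\ell)}_j}=\beta_\ell(s)\,s^{(\ell)}_j,\qquad
\epsilon^{\ell-L}\frac{\partial f^s}{\partial a^{(\ell)}_{j,i}}\longrightarrow\beta_\ell(s)\,s^{(\ell)}_js^{(\ell-1)}_i .
\]
Take a monomial (\ref{mono}) with $I_\ell\ne\emptyset$ for all $\ell\in E$, and set $I_\lambda:=\emptyset$. For each $\ell\in E$ we multiply exactly $d$ of the derivatives above, such that their indices $j$ form the set $I_\ell$ and their indices $i$ form the set $I_{\ell-1}$. Repetitions do no harm, because the masks have entries in $\{0,1\}$. We fill up to $q$ factors with $\partial f^s/\partial b^{(L)}=1$.

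The rescaled product converges to the given monomial times $\prod_{\ell\in E}\beta_\ell^d$. This positive factor is the same for all monomials, so the limits span a space of dimension $\dim V_\emptyset$. Linear independence persists for small $\epsilon>0$, and hence $h_q(\cP)\ge\dim V_\emptyset$.

4. Lemma \ref{lemmask} now gives the first inequality in (\ref{general}). The second follows from (\ref{Bq}), together with $d+q+1\le3q$, $k\le q$ and $(q!)^2\ge2\pi q\,(q/e)^{2q}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theoA}]
For $k=\lfloor L/2\rfloor$, the product in (\ref{general}) is empty and $L\le3k<\pi q$. Since $\sqrt2\,e<4$, we obtain $N(f_\theta)\le(4m/q+6)^{2q}$.
\end{proof}

\begin{corollary}\label{cormax}
Let $d=1$, $\Omega=\R$, $L\ge3$ and $n_1=\dots=n_{L-1}=n\ge8$. The parameters with $N(f_\theta)\ge n^{L-1}$ form a nonempty open set, which includes all networks with the maximal number of breakpoints. Almost all parameters in this set satisfy
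\[
\tfrac1{10}(L-2)(n-7)\le m(f_\theta)\le(L-1)\,n .
\]
\end{corollary}

\begin{proof}
If $f_\theta$ is not affine on any of $N$ disjoint intervals, the same is true after a small change of $\theta$. Thus the set is open. The sawtooth function
\[
\tau(t)=n\,\sigma(t)+2n\sum_{j=1}^{n-1}(-1)^j\sigma(t-j/n)
\]
has an $(L-1)$-fold composition with $n^{L-1}$ breakpoints in $[0,1)$, so the set is nonempty.

We apply (\ref{general}) with $k=\lfloor(L-1)/2\rfloor$. Then $L\le4k$. The product is empty for $L=2k+1$, and it equals $1/(n+1)\ge8/(9n)$ for $L=2k+2$. In both cases,
\[
n^{2k}\le\frac9{2\pi}\Big(\sqrt2\,e\,\Big(\frac mk+\frac32\Big)\Big)^{2k},\qquad\text{and hence}\qquad n\le\frac{3e}{\sqrt\pi}\Big(\frac mk+\frac32\Big)\le\frac{5m}k+7 .
\]
The assertion follows from $k\ge(L-2)/2$.
\end{proof}

\begin{remark}
1. An exceptional set is necessary. For $n=2^j$, the composition of sawtooth functions above is on $(0,1)$ a composition of $j(L-1)$ tent maps. It can therefore be computed there with $2(L-1)\log_2n$ neurons. Almost every small perturbation of its parameters destroys this saving.

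2. For $d=1$ and odd $L$, Corollary \ref{cormax} shows that the order of the bound in Theorem \ref{theoA} is attained. For $L=2k$, take $\Omega=(0,1)$ and the conventional model with widths $n,1,n,\dots,1,n$. Each wide layer computes a spline with at most $n$ knots, so $m(f_\theta)\le Ck\sqrt n$ by \cite{Daub}. Near the $k$-fold composition of $\tau$ we have $N(f_\theta)\ge n^k-1$, so the order is attained here as well.
\end{remark}

\section{ReLU NN with random parameters}\label{sec:random}

One-dimensional networks with random parameters usually have few breakpoints, see \cite{HR}, and they can then be compressed by \cite{Daub}. We now show that the situation is different for many inputs.

In this section, $\Omega$ is the whole space, and we use the conventional model with $n_1=\dots=n_{L-1}=n$. All parameters are independent. The weights $a^{(\ell)}_{j,i}$ have the distribution $\mathcal N(0,2/n_{\ell-1})$, as in \cite{He}, and the biases are standard normal.

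\begin{theorem}\label{theoB}
Let $L\ge3$ and $0<\varepsilon<1$. There are $d_*$ and $n_*$, depending only on $L$ and $\varepsilon$, such that for all $d\ge d_*$ and $n\ge n_*$ we have
\[
m(f_\theta)\ge(1-\varepsilon)(L-2)\,n
\]
with probability at least $1-\varepsilon$.
\end{theorem}

A linear substitution of the input cannot increase $m(f)$. We restrict the network to its first $D$ inputs, where $D=d_*$ will be chosen below, and rescale them such that
\begin{equation}\label{rand}
F_v(\x)=\g_v^T\phi_{\ell-1}(\x)+b_v,\qquad\phi_0(\x)=r\x,\qquad\phi_\ell=\sqrt{2/n}\,\sigma(\F_\ell),\qquad r:=D^{-1/4},
\end{equation}
for $\x\in\R^D$ and every neuron $v$ in layer $\ell$. The vectors $\g_v$ are independent and standard normal. From now on we work with the network (\ref{rand}), and $\mathbb B$ denotes the closed Euclidean unit ball of $\R^D$.

\subsection{Common zeros of hidden neurons}

A \emph{common zero} of a set $U$ of hidden neurons is a point where $F_v=0$ for all $v\in U$.

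\begin{lemma}\label{lemcube}
For almost all $\theta$, the following holds. Every neighborhood of a common zero $\x_0$ of $U$ contains $2^{|U|}$ regular points whose masks agree outside $U$ and take all possible values on $U$.
\end{lemma}

\begin{proof}
Let $V$ be a set of hidden neurons and $s$ a mask that vanishes on $V$. The biases $(b_v)_{v\in V}$ enter the affine map $(F^s_v)_{v\in V}$ only as a translation. By Fubini's theorem, for almost all $\theta$ each of these finitely many maps is surjective whenever it has a zero.

Now let $s$ be the mask of $\x_0$, and let $V\supseteq U$ consist of all hidden neurons that vanish at $\x_0$. Near $\x_0$ the other neurons keep their signs. Thus there are constants $\kappa_{v,u}$ with
\[
F_v(\x)=F^s_v(\x)+\sum_u\kappa_{v,u}\,\sigma(F_u(\x)),\qquad v\in V,
\]
where $u$ runs through the elements of $V$ in earlier layers. For small $\mathbf z\in\R^V$, surjectivity gives an $\x$ near $\x_0$ with $F^s_v(\x)=z_v-\sum_u\kappa_{v,u}\sigma(z_u)$ for all $v\in V$. Induction over the layers shows that $F_v(\x)=z_v$. Hence all signs on $V$ can be prescribed.
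\end{proof}

The next lemma rests on the fact that wide random networks are locally almost linear. This fact has also been used to construct adversarial examples, see \cite{BBC}.

\begin{lemma}\label{lemzero}
Let $L\ge3$, $p\ge1$ and $\eta>0$. There is a $D\ge p$ such that the network $(\ref{rand})$ has the following properties for all sufficiently large $n$.
\begin{itemize}
\item[(a)] Each fixed set $U$ of $p$ hidden neurons has a common zero in $\mathbb B$ with probability at least $1-\eta$.
\item[(b)] With probability at least $1-\eta$, every hidden layer contains $D+1$ neurons with $F_v>0$ on $\mathbb B$.
\end{itemize}
\end{lemma}

\begin{proof}
1. Let $\mathbf G_\ell$ be the matrix with the rows $\g_v^T$ of layer $\ell$, and let $s$ be the mask of $\mathbf 0$. We define
\[
\Q_0:=\mathbf I_D,\qquad \Q_\ell:=\sqrt{2/n}\,\diag(s^{(\ell)})\,\mathbf G_\ell\Q_{\ell-1},\qquad\psi_\ell(\x):=\phi_\ell(\x)-\phi_\ell(\mathbf 0)-r\Q_\ell\x .
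\]
For fixed $D$ and $n\to\infty$, we claim that $\Q_\ell^T\Q_\ell\to\mathbf I_D$ in probability, and that
\begin{equation}\label{good}
|\phi_\ell(\mathbf 0)|\le K,\qquad\|\Q_\ell\|\le K,\qquad\operatorname{Lip}(\psi_\ell)\le Kr,\qquad\sup_{\mathbb B}|\psi_\ell|\le Kr^{3/2}
\end{equation}
for all $\ell<L$ with probability tending to one. Here $K$ depends only on $L$.

With probability tending to one, $\|\mathbf G_\ell\|\le3\sqrt n$ and $|\mathbf b^{(\ell)}|\le2\sqrt n$, see \cite[Section 7.3]{Ver}. This gives the first three bounds. We now condition on layers $1,\dots,\ell-1$ satisfying these bounds. Then $\Q_\ell^T\Q_\ell$ and $|\psi_\ell(\x)|^2$, for fixed $\x\in\mathbb B$, are averages of $n$ independent terms with bounded variances. By the symmetry $(\g_v,b_v)\mapsto(-\g_v,-b_v)$, the first average has the mean $\Q_{\ell-1}^T\Q_{\ell-1}$. The convergence follows by induction.

For the second average, put $z=F_v(\mathbf 0)$ and $u=r\g_v^T\Q_{\ell-1}\x$. The component $v$ of $\sqrt{n/2}\,\psi_\ell(\x)$ is $\sigma(z+u+\g_v^T\psi_{\ell-1}(\x))-\sigma(z)-s_vu$. Its modulus is at most
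\[
|\g_v^T\psi_{\ell-1}(\x)|+|u|\,\chi_{[-|u|,|u|]}(z).
\]
Given $\g_v$, the event $|z|\le|u|$ has probability at most $|u|$, since the density of $b_v$ is smaller than $1/2$. Hence the conditional mean of $|\psi_\ell(\x)|^2$ is at most $4|\psi_{\ell-1}(\x)|^2+8|r\Q_{\ell-1}\x|^3$. Starting from $\psi_0=0$, induction and Chebyshev's inequality give the last bound in (\ref{good}) at each fixed $\x$. A finite $\sqrt r$-net of $\mathbb B$ and the Lipschitz bound make it uniform, after enlarging $K$.

2. For $v$ in layer $\ell$ we write
\[
F_v(\x)=r\gamma_v^T\x+e_v(\x),\qquad\gamma_v:=\Q_{\ell-1}^T\g_v,\qquad e_v(\x):=F_v(\mathbf 0)+\g_v^T\psi_{\ell-1}(\x).
\]
We condition on preceding layers that satisfy (\ref{good}). The set $\psi_{\ell-1}(\mathbb B)$ contains $\mathbf 0$, has diameter at most $2Kr^{3/2}$, and can be covered by $(1+2Kr/t)^D$ balls of radius $t$. Dudley's inequality \cite[Theorem 8.1.3]{Ver} bounds the expected supremum of a centered Gaussian process by an absolute constant $C$ times the integral of the square root of the logarithmic covering numbers. It yields
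\begin{equation}\label{dudley}
\mathbb E\sup_{\mathbb B}|e_v|\le1+K+2C\int_0^{2Kr^{3/2}}\sqrt{2KrD/t}\;dt\le K'\,r^{5/4}\sqrt D=K'D^{3/16},
\end{equation}
where $K'$ depends only on $L$. By Markov's inequality, the vector $\mathbf e=(e_v)_{v\in U}$ satisfies $\sup_{\mathbb B}|\mathbf e|\le r\sqrt D/2=D^{1/4}/2$ with probability at least $1-2pK'D^{-1/16}-o(1)$.

Let $\Gamma$ be the $p\times D$ matrix with the rows $\gamma_v^T$, $v\in U$. Given the preceding layers, its rows in layer $\ell$ are independent with distribution $\mathcal N(\mathbf 0,\Q_{\ell-1}^T\Q_{\ell-1})$. Hence $\Gamma$ converges in distribution to a standard Gaussian matrix as $n\to\infty$. By the law of large numbers, the $p$ singular values of the latter exceed $\sqrt D/2$ with probability tending to one as $D\to\infty$.

We choose first $D$ and then $n$ so large that the bounds for $\mathbf e$ and for the singular values of $\Gamma$ both hold with probability at least $1-\eta$. This choice is uniform in $U$, because the probabilities depend only on the number of elements of $U$ in each layer. Now $\Gamma$ has a right inverse $\Gamma^+$ of norm at most $2/\sqrt D$, and the continuous map $\x\mapsto-r^{-1}\Gamma^+\mathbf e(\x)$ sends $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point. There, $r\Gamma\x+\mathbf e(\x)=\mathbf 0$, which proves (a).

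3. Given preceding layers that satisfy (\ref{good}), the neurons of layer $\ell$ are independent. By (\ref{good}) and (\ref{dudley}), we have $\mathbb E\sup_{\mathbb B}|F_v-b_v|\le K''$ with $K''$ independent of $n$. The events $\sup_{\mathbb B}|F_v-b_v|\le2K''$ and $b_v>2K''$ are independent, and their probabilities are bounded away from zero. Together they imply $F_v>0$ on $\mathbb B$. Thus (b) holds for large $n$.
\end{proof}

\subsection{Independent products of derivatives}

In contrast to Section \ref{sec:break}, we can now use all matrices $\A^{(2)},\dots,\A^{(L-1)}$, and we can tell whether a neuron enters a product as a row index or as a column index. This leads to the constant in Theorem \ref{theoB}.

\begin{proof}[Proof of Theorem \ref{theoB}]
1. For an integer $k\ge1$ let $q:=k(L-2)$. By Stirling's formula we can fix $k$ such that
\begin{equation}\label{stirling}
3^{-1/(2q)}\Big(\frac{q!}{(k!)^{L-2}}\Big)^{1/q}\ge\Big(1-\frac\varepsilon2\Big)(L-2).
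\end{equation}
We take $D$ from Lemma \ref{lemzero} with $p=2q$ and $\eta=\varepsilon/3$.

Consider all pairs $(I,J)$ of disjoint sets of hidden neurons, where $I$ consists of $k$ neurons from each of the layers $1,\dots,L-2$, and $J$ consists of $k$ neurons from each of the layers $2,\dots,L-1$. There are $(1-o(1))(n^k/k!)^{2(L-2)}$ such pairs. We call a pair \emph{good} if $I\cup J$ has a common zero in $\mathbb B$. By Lemma \ref{lemzero} and Markov's inequality, with probability at least $1-\varepsilon$ at least half of the pairs are good and the event in Lemma \ref{lemzero}(b) holds. Since the parameters have a density, we may also assume the conclusions of Lemmas \ref{lemmask} and \ref{lemcube}.

In each hidden layer we select $D+1$ neurons that are positive on $\mathbb B$, call them \emph{auxiliary}, and number them $0,\dots,D$. A good pair contains no auxiliary neuron. Let $\cP$ be the set of masks of all regular points at which the auxiliary neurons are positive.

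2. We estimate $h_q(\cP)$ at a special parameter vector, which uses the auxiliary neurons as source and collation channels in the sense of \cite{Daub}. For the other hidden neurons we choose vectors $\mathbf c_v\in\R^D$ such that any $D$ of them are linearly independent. The weights are chosen as follows.
\begin{itemize}
\item The auxiliary neurons $1,\dots,D$ copy $x_1,\dots,x_D$ from layer to layer.
\item Every nonauxiliary hidden neuron $v$ computes $\mathbf c_v^T\x$ from the input or its copy.
\item The auxiliary neuron $0$ of each layer $\ell\ge2$, and likewise the output, adds the auxiliary neuron $0$ and all nonauxiliary neurons of the preceding layer.
\end{itemize}
All remaining parameters vanish. The masks in $\cP$ equal one on the auxiliary neurons. For nonauxiliary neurons $u$ and $v$ in consecutive hidden layers, the derivative of $f^s$ with respect to the weight from $u$ to $v$ is therefore $s_vs_u\,\mathbf c_u^T\x$.

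For a good pair, we match the neurons of $I$ in layer $\ell-1$ with those of $J$ in layer $\ell$. The product of the corresponding $q$ derivatives is
\begin{equation}\label{prod}
\prod_{v\in I\cup J}s_v\ \prod_{u\in I}\mathbf c_u^T\x .
\end{equation}

3. We show that the functions (\ref{prod}) are linearly independent on $\cP\times\R^D$. Suppose that a combination with coefficients $\alpha_{I,J}$ vanishes, and let $U$ be the union of a good pair. By Lemma \ref{lemcube}, $\cP$ contains $2^{2q}$ masks that agree outside $U$ and take all values on $U$. We sum over these masks with the signs $\prod_{v\in U}(2s_v-1)$. A term with $I\cup J\ne U$ does not depend on some $s_v$, $v\in U$, and so it cancels. There remains
\[
\sum_{I\cup J=U}\alpha_{I,J}\prod_{u\in I}\mathbf c_u^T\x=0\qquad\text{for all }\x\in\R^D.
\]
The linear forms $\mathbf c_u^T\x$, $u\in U$, are independent because $2q\le D$. Different pairs give different monomials in these forms, so all coefficients vanish.

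4. Let $m$ be the least number of neurons needed for the network (\ref{rand}). For large $n$, Lemma \ref{lemmask} and (\ref{Bq}), with $D$ in place of $d$, now give
\[
\frac13\Big(\frac{n^k}{k!}\Big)^{2(L-2)}\le h_q(\cP)\le\frac{(m+D+q)^{2q}}{(q!)^2}.
\]
By (\ref{stirling}) it follows that $m+D+q\ge(1-\varepsilon/2)(L-2)n$. Since $D$ and $q$ do not depend on $n$, the proof is complete.
\end{proof}

\begin{remark}
We do not know whether the factor $L-2$ in Theorem \ref{theoB} can be replaced by $L-1$. The best constant in Corollary \ref{cormax} also remains open.
\end{remark}

\section{Limits of networks and parameters of finite precision}\label{sec:robust}

\subsection{Pointwise limits}

Let $\overline m(f)$ be the least $m$ such that $f$ is a pointwise limit on $\Omega$ of free networks with $m$ neurons. No bound is imposed on their weights. For general $\cD$, our estimates fail for $\overline m$, since networks of fixed size with sine and floor activations approximate every continuous function on a cube \cite{Yar}.

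We therefore assume that $\cD$ is finite and that its members are definable in one o-minimal expansion of the real field. By \cite{Wil}, this covers the ReLU, Heaviside, sigmoid, $\tanh$ and softplus functions. We use the following standard facts, see \cite[Chapters 3, 4, 6, 7]{vdD}. Definable sets have boundaries of measure zero. Definable families of nonempty sets have definable choice functions. Definable maps are differentiable almost everywhere. The members of a definable family of univariate functions consist of a uniformly bounded number of continuous monotone pieces.

\begin{theorem}\label{theolim}
Under this assumption on $\cD$, Theorems \ref{theoA}, \ref{theoA1}, \ref{theoB} and Corollaries \ref{coradd}, \ref{cormax} remain true with $\overline m$ in place of $m$.
\end{theorem}

\begin{proof}
The competing networks enter the lower bounds only through Lemma \ref{lemdim}. It suffices to prove this lemma when $\Phi(\theta)$ is a limit of vectors $(g(\x_\mu))_{\mu=1}^M$. For each $m$ there are now finitely many maps $\Psi$, and they are definable. So $\Phi(\theta)$ lies in the closure of $\Psi(\R^p)$ for one of them.

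The set of all $\theta$ with this property is definable. Up to a null set, it is thus a countable union of cubes. On such a cube $Q$, choose a definable map $w(\theta,\epsilon)$, $0<\epsilon<1$, for which
\[
H(\theta,\epsilon):=\Psi(w(\theta,\epsilon))-\Phi(\theta)\qquad\text{satisfies}\qquad|H(\theta,\epsilon)|<\epsilon .
\]
On segments parallel to the axes, the components of $H(\cdot,\epsilon)$ have a bounded number of monotone pieces. Hence $\int_Q|\partial H_\mu/\partial\theta_i|\,d\theta\le C\epsilon$ with $C$ independent of $\epsilon$. Along $\epsilon=2^{-j}$, these derivatives therefore tend to zero almost everywhere.

For almost all $\theta\in Q$, the Jacobian $\Phi'(\theta)$ is consequently a limit of matrices of the form $\Psi'(w)\mathbf T$. Each of them obeys the rank bound from step 3 in the proof of Lemma \ref{lemdim}, and this bound is preserved in the limit.
\end{proof}

\subsection{Size of the exceptional set}

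Let $m_\sigma(f)$ be defined like $m(f)$, but with $\rho_j=\sigma$ for all $j$. Let $\nu:=n_1+\dots+n_{L-1}$.

\begin{theorem}\label{theobits}
There is a nonzero polynomial $\Delta$ of degree at most $2^{C(\nu+d)^3}$, with an absolute constant $C$, such that the bounds of Theorems \ref{theoA}, \ref{theoA1} and Corollary \ref{cormax} hold for $m_\sigma(f_\theta)$ with the exceptional set $\{\Delta=0\}$. In particular, if each parameter is drawn independently and uniformly from a set of $2^b$ numbers, then the exceptional set has probability at most $2^{C(\nu+d)^3-b}$.
\end{theorem}

\begin{proof}
1. Fix $m\le\nu$. For $s'\in\{0,1\}^m$, let $g^{s'}(w,\x)$, $w\in\R^p$, be the output of (\ref{free}) with $\rho_j(t)=s'_jt$. Let $\mathcal F$ consist of the coefficients of all affine functions $f^s(\theta,\cdot)-g^{s'}(w,\cdot)$. These are at most $T:=(d+1)4^\nu$ polynomials of degree at most $\nu+1$ in $P+p\le2(\nu+1)(\nu+d+1)$ variables.

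Put $\mathcal Z_0:=\{\mathbb C^{P+p}\}$. Let $\mathcal Z_{j+1}$ consist of the irreducible components of all sets $Z\cap\{u=0\}$, where $Z\in\mathcal Z_j$ and $u\in\mathcal F$ does not vanish identically on $Z$. The dimension drops in each step. By B\'ezout's inequality, the degrees of the varieties in $\mathcal Z_j$ have a sum of at most $(T(\nu+1))^j$.

If the projection of such a variety $Z$ to $\mathbb C^P$ is not dense, it lies in a hypersurface of degree at most $\deg Z$, see \cite[Chapter 8]{BCS}. Let $\Delta$ be the product of the equations of these hypersurfaces, for all $m\le\nu$, and of the polynomials in (\ref{nonzero}). Its degree is bounded as stated.

2. Let $\Delta(\theta)\ne0$, let $w$ represent $f_\theta$ with $m=m_\sigma(f_\theta)$ neurons, and let the masks in $\cP$ occur for $\theta$. For each $s\in\cP$ there is an $s'$ with $f^s(\theta,\cdot)=g^{s'}(w,\cdot)$ on an open set, and hence everywhere. Descending through $\mathcal Z_0,\mathcal Z_1,\dots$, we find a variety $Z\ni(\theta,w)$ on which all these identities hold.

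Since $\Delta(\theta)\ne0$, the projection of $Z$ is dense. At a general point $(\tilde\theta,\tilde w)$ of $Z$, the tangent space therefore projects onto $\mathbb C^P$, and $h_q(\cP,\tilde\theta)=h_q(\cP)$, with the dimension taken over $\mathbb C$. We differentiate the identities along tangent vectors. This expresses every $\partial f^s/\partial\theta_i$ as a combination of the derivatives of $g^{s'}$ with respect to the weights, with coefficients independent of $(s,\x)$. By (\ref{backprop}) we obtain $h_q(\cP)\le B_q(m)$.

Thus the conclusion of Lemma \ref{lemmask} and (\ref{nonzero}) hold for $\theta$. These are the only genericity properties used in Section \ref{sec:break}. The last assertion is the Schwartz--Zippel lemma, by which $\Delta$ vanishes on at most the fraction $2^{-b}\deg\Delta$ of the grid.
\end{proof}

\end{document}
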